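# Pseudo-Boolean Proof Logging for Optimal Planning with Symmetries, Subset Dominance and Stubborn Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower-bound certificates of Dold et al. (2025) prove a plan optimal by means of an inductive invariant. We strengthen their soundness theorem to *shadow certificates*, whose invariant need not be inductive. These include all lower-bound certificates and are checked in polynomial time with the same pseudo-Boolean rules. A\* can emit them with polynomial overhead while combining structural symmetries, subset dominance, strong stubborn sets and any heuristic that efficiently supplies heuristic certificates.

Under standard complexity assumptions, the original format cannot do this. We construct tasks on which such a search has a run of polynomial length, although every inductive invariant decides a PSPACE-complete problem. Their lower-bound certificates therefore have superpolynomial size unless PSPACE ⊆ P/poly. Symmetries together with a suitable merge-and-shrink heuristic already force the invariant to decide 3-SAT.

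## Introduction

A planner that calls a plan optimal makes a claim about all the plans it did not return. A certifying algorithm (McConnell et al. 2011) supports such a claim with a proof that can be checked separately. This matters especially when the planner prunes, since a wrongly pruned transition leaves no trace in the answer.

Certificates for planning were first developed for unsolvability (Eriksson, Röger, and Helmert 2017, 2018) and then for optimality (Mugdan, Christen, and Eriksson 2023). The closest work to ours is by Dold et al. (2025). Their *lower-bound certificates* consist of a circuit describing an inductive invariant and three cutting planes proofs about it. Their main theorem says that such a certificate excludes all plans below a given cost. They show how A\* generates certificates with pattern databases and $h^{\max}$, and they conjecture that the format is *general*, meaning that a wide range of planners can produce it efficiently. Traytel (2026) formalized the theorem and the case study in Isabelle.

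That case study does not cover symmetry reduction (Domshlak, Katz, and Shleyfman 2012), dominance pruning (Torralba and Hoffmann 2015) or stubborn sets (Valmari 1989; Wehrle and Helmert 2014). These techniques argue that a plan, if there were one, could be changed into another plan. An inductive invariant must instead account for every reachable state, including those the planner never sees. We show that this difference is a real obstacle, and we remove it.

1. The conclusion of the soundness theorem holds under a weaker hypothesis that is still checkable in polynomial time. Inductivity may fail wherever the certificate proves that plans can be shortened (Theorem 1).
2. The resulting *shadow certificates* can be generated with polynomial overhead by A\* with a certified heuristic, structural symmetries, subset dominance and syntactic strong stubborn sets, in any combination (Theorem 2).
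3. For suitably chosen runs of polynomial length, every lower-bound certificate contains a circuit for 3-SAT (Theorem 3) or for quantified Boolean formulas (Theorem 4). Thus the conjectured generality does not extend to these planners unless PSPACE ⊆ P/poly. Under the non-uniform exponential time hypothesis, a search with $n$ expansions can have no lower-bound certificate of size $2^{o(n)}$.

Several ingredients come from elsewhere. Following one run by several others is the idea of forward-backward simulation (Lynch and Vaandrager 1995). Our argument for stubborn sets is Valmari's permutation argument, carried out one action at a time. Reasoning about a minimal counterexample also underlies the dominance rule of VeriPB (Bogaerts et al. 2023), and Kołodziejczyk and Thapen (2024) give evidence that this rule is stronger than extended resolution. That rule transforms assignments of one formula, whereas we transform plans of unbounded length.

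Reading a hard function off a proof is the method of feasible interpolation (Krajíček and Pudlák 1998). It is unsurprising that some tasks have only hard invariants; our contribution is that this happens on tasks that are easy for a planner. Frenkel et al. (2026) separate stronger safety proofs from syntactically restricted invariants, while our bounds concern arbitrary circuits.

After the background, we define shadow certificates and prove them sound. We then show how to log them, and finally prove the lower bounds for the original format.

## Background

### STRIPS Planning Tasks

A task $\Pi=\langle\mathcal V,\mathcal A,I,G\rangle$ has facts $\mathcal V$, actions $\mathcal A$, an initial state $I\subseteq\mathcal V$ and a goal $G\subseteq\mathcal V$. An action $a$ has preconditions $\mathit{pre}(a)$, disjoint effect sets $\mathit{add}(a)$ and $\mathit{del}(a)$, and a cost in $\mathbb N_0$. It is applicable in a state $s\subseteq\mathcal V$ if $\mathit{pre}(a)\subseteq s$. We write
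$$s\oplus a=(s\setminus \mathit{del}(a))\cup \mathit{add}(a)$$
whether or not $a$ is applicable. A *plan for $s$* is a sequence of successively applicable actions leading from $s$ to a superset of $G$. The plans of $\Pi$ are the plans for $I$.

### Pruning Techniques

A *structural symmetry* (Shleyfman et al. 2015) is a permutation $\sigma$ of the facts and of the actions that preserves costs, satisfies $\sigma(G)=G$, and commutes with $\mathit{pre}$, $\mathit{add}$ and $\mathit{del}$. Symmetry reduction identifies $s$ with $\sigma(s)$. *Subset dominance* discards a state in favor of a superset reached at no greater cost.

We use the syntactic form of stubborn sets. A set $T\subseteq\mathcal A$ is a *strong stubborn set* in a non-goal state $s$ if:

- **(S1)** for some $\gamma\in G\setminus s$, all actions adding $\gamma$ are in $T$;
- **(S2)** every $b\in T$ inapplicable in $s$ has a precondition $p_b\notin s$ such that all actions adding $p_b$ are in $T$;
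- **(S3)** if $a\in T$ is applicable in $s$ and $b\notin T$, then neither deletes a precondition or an add effect of the other.

The search applies only actions from $T$ in $s$. Choosing $T=\mathcal A$ switches this pruning off.

### Pseudo-Boolean Circuits and Proofs

A pseudo-Boolean (PB) constraint is an inequality $\sum_i a_i\ell_i\ge A$ over literals $\ell_i$, with $a_i,A\in\mathbb N_0$. With $M=\sum_i a_i$, its *reification* by a new variable $r$ is the pair
$$A\bar r+\sum_i a_i\ell_i\ge A,\qquad (M-A+1)r+\sum_i a_i\bar\ell_i\ge M-A+1. \tag{1}$$
A *PB circuit* is a sequence of reifications, called gates, each over the inputs and earlier gates. Boolean connectives, constants and linear comparisons are gates. We allow several outputs.

The proof system CPR of Dold et al. has the cutting planes rules, reification and reverse unit propagation (RUP). It is sound and checkable in polynomial time.

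A *formula* is a single-output circuit assembled from given circuits and connectives, where each circuit receives its arguments through fresh copy gates. A *proof of a formula* is a CPR derivation of its output from its gates. The following routine facts are proved in the appendix.

**Lemma 1.** *For a formula $F$ with inputs $X$, the following can be constructed in polynomial time:*

- *(a) a proof of $X=x\to F(X)$, for a constant vector $x$ satisfying $F$;*
- *(b) a proof of $X=Y\to(F(X)\leftrightarrow F(Y))$;*
- *(c) a proof of $F(Y)$ for any arguments $Y$, given a proof of $F(X)$;*
- *(d) a proof of $F$, given a Frege derivation of $F$ from proved formulas that treats outputs of PB circuits as atoms.*

### Lower-Bound Certificates

Fix a bound $B\ge1$. Dold et al. encode a state-cost pair $\langle t,c\rangle$ by one variable per fact and the bits of $c$, with primed copies for a successor. A variable $r_a$ forces the preconditions and effects of $a$, the equality of all unaffected facts with their copies, and $c'=c+\mathit{cost}(a)<B$. The variable $r_T$ is the disjunction of the $r_a$. Every action application with $c'<B$ gives a model of the encoding in which $r_T$ holds.

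A *lower-bound certificate* is a PB circuit $\varphi(t,c)$, the *invariant*, with CPR proofs over this encoding of:

- **initial state lemma:** $t=I\wedge c=0\to\varphi(t,c)$;
- **goal lemma:** $G\subseteq t\wedge\varphi(t,c)\to c\ge B$;
- **inductivity lemma:** $\varphi(t,c)\wedge r_T\to\varphi(t',c')$.

Theorem 1 of Dold et al. states that $\Pi$ then has no plan of cost below $B$.

A *heuristic certificate* for a heuristic $h$ and a state $s$ is a circuit $\eta_s(t,c)$ with proofs of its goal lemma, its inductivity lemma and the *state lemma* $t=s\wedge c\ge\max\{0,B-h(s)\}\to\eta_s(t,c)$.

## Shadow Certificates

The inductivity lemma turns a plan from a pair in $\varphi$ into a shorter plan from another pair in $\varphi$, by removing the first action. We let the certificate supply other ways of shortening a plan.

Suppose that an unknown plan is executed from $\langle t,c\rangle$. Alongside it we run $m$ copies of the task, the *shadows*, which start in $\varphi$. A shadow answers each action by waiting or by applying an action that is no more expensive. Shadow $i$ may start with a cost as high as $c+\delta_i$. It settles this *debt* by waiting during an action that costs at least $\delta_i$. We require that when the plan ends, some shadow has settled its debt and is in a goal state.

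Formally, let $w=(y_1,f_1,\dots,y_m,f_m)$, where $y_i$ is the state of shadow $i$ and the bit $f_i$ records settlement. The permitted answers to an action $b$ are described by
$$\mathit{follow}_b(y,y')\;:=\;y'=y\ \vee\!\!\bigvee_{a:\ \mathit{cost}(a)\le \mathit{cost}(b)}\!\!\big(\mathit{pre}(a)\subseteq y\wedge y'=y\oplus a\big).$$

**Definition 1.** A *reduction into $\varphi$* has debts $\delta_1,\dots,\delta_m\in\mathbb N_0$, where $m\ge0$, and the following PB circuits:

- a *domain* $D(t,c)$ and a *relation* $\psi(t,w)$;
- a *start circuit* computing pairs $\langle y_i^0,c_i^0\rangle$ from $\langle t,c\rangle$;
- for each action $b$, a *move circuit* computing $w'$ from $t$ and $w$.

With $w^0=(y_1^0,0,\dots,y_m^0,0)$, it also contains proofs of these formulas:

- **start lemma:**
$$D(t,c)\to\psi(t,w^0)\wedge\bigwedge_i\Big(c+\delta_i\ge B\ \vee\ \big(c_i^0\le c+\delta_i\wedge\varphi(y_i^0,c_i^0)\big)\Big);$$
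- **step lemma,** for each action $b$ and the output $w'$ of its move circuit:
$$\psi(t,w)\wedge \mathit{pre}(b)\subseteq t\to\psi(t\oplus b,w')\wedge\bigwedge_i \mathit{legal}_i,$$
$$\mathit{legal}_i:=\mathit{follow}_b(y_i,y_i')\wedge\big(\neg f_i\wedge f_i'\to y_i'=y_i\wedge\delta_i\le \mathit{cost}(b)\big);$$
- **end lemma:**
$$\psi(t,w)\wedge G\subseteq t\to\bigvee_i\,(f_i\wedge G\subseteq y_i).$$

**Definition 2.** A *shadow certificate* for $\Pi$ with bound $B$ consists of a PB circuit $\varphi$, reductions into $\varphi$ with domains $D_1,\dots,D_k$, and CPR proofs of the initial state lemma, the goal lemma and the **weak inductivity lemma**
$$\varphi(t,c)\wedge\neg D_1(t,c)\wedge\dots\wedge\neg D_k(t,c)\wedge r_T\to\varphi(t',c').$$

Lower-bound certificates are exactly the case $k=0$. The next theorem therefore contains the theorem of Dold et al., and shadow certificates inherit completeness.

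**Theorem 1.** *If $\Pi$ has a shadow certificate with bound $B$, then every plan of $\Pi$ costs at least $B$.*

*Proof.* Call $(s,c,\pi)$ a counterexample if $\varphi(s,c)$ holds, $\pi$ is a plan for $s$, and $c+\mathit{cost}(\pi)<B$. By the initial state lemma, a plan of $\Pi$ cheaper than $B$ gives a counterexample. Choose a counterexample with $|\pi|$ minimal. By the goal lemma, $\pi$ is not empty.

Suppose that $\langle s,c\rangle$ lies in no domain, and let $b$ be the first action of $\pi$. Weak inductivity gives $\varphi(s\oplus b,c+\mathit{cost}(b))$, so the rest of $\pi$ yields a shorter counterexample.

Hence $\langle s,c\rangle$ lies in the domain of some reduction. Compute $w^0$ and update it with the move circuits along $\pi$. By the start and step lemmas, $\psi$ holds throughout and all moves are legal. By the end lemma, some shadow $i$ finishes in a goal state with $f_i=1$.

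Each change of $y_i$ is made by an applicable action that costs no more than the corresponding action of $\pi$. These actions form a plan $\pi'$ for $y_i^0$. At some step $f_i$ rose from 0 to 1. In that step $y_i$ did not change, and the action of $\pi$ cost at least $\delta_i$. Thus
$$|\pi'|<|\pi|\qquad\text{and}\qquad \delta_i+\mathit{cost}(\pi')\le \mathit{cost}(\pi).$$
In particular $c+\delta_i<B$, so the start lemma gives $\varphi(y_i^0,c_i^0)$ and $c_i^0\le c+\delta_i$. Then $(y_i^0,c_i^0,\pi')$ is a shorter counterexample, a contradiction. ∎

The verifier assembles the formulas of Definitions 1 and 2 and passes the proofs to a CPR checker. This takes time polynomial in the sizes of the task and the certificate. The verifier needs no knowledge of any pruning technique.

## Proof-Logging Heuristic Search with Pruning

We give each expanded node one reduction, with one shadow per generated successor.

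### Proof-Logging Symmetries and Dominance

Both techniques discard a state because another state can imitate it. The following interface is a certified form of the cost-respecting simulations of Torralba and Hoffmann (2015).

**Definition 3.** A *certified simulation* consists of a PB circuit $R(t,y)$, a circuit $\mathit{resp}_b(t,y)$ for each action $b$, and proofs of
$$R(t,y)\wedge G\subseteq t\to G\subseteq y \tag{2}$$
and, for each $b$ and $y'=\mathit{resp}_b(t,y)$,
$$R(t,y)\wedge \mathit{pre}(b)\subseteq t\to R(t\oplus b,y')\wedge \mathit{follow}_b(y,y'). \tag{3}$$

**Lemma 2.** *For a structural symmetry $\sigma$, the relation $R_\sigma(t,y):=\sigma(t)\subseteq y$ can be made a certified simulation in polynomial time.*

*Proof.* The circuit is the conjunction of $v\in t\to\sigma(v)\in y$ over all facts $v$. The conjuncts for $v\in G$ give (2), because $\sigma(G)=G$.

Put $\mathit{resp}_b(t,y)=y\oplus\sigma(b)$. The conjuncts for $v\in \mathit{pre}(b)$ show that $\sigma(b)$ is applicable in $y$. It has the same cost as $b$, which gives $\mathit{follow}_b$. In $R_\sigma(t\oplus b,y')$, the conjunct for $v$ has a true conclusion if $v\in \mathit{add}(b)$ and a false premise if $v\in \mathit{del}(b)$. Otherwise it is unchanged. These arguments treat one fact at a time, so Lemma 1(d) applies. ∎

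Taking $\sigma$ to be the identity covers subset dominance and ordinary duplicate detection.

### Proof-Logging Stubborn Sets

Each shadow bets on one action $a$ being the first action of $T$ in the plan. It applies $a$ in advance and waits when the plan catches up.

**Lemma 3.** *Let $T$ be a strong stubborn set in a non-goal state $s$, let $A$ be the set of its actions applicable in $s$, and let $g<B$. For each $a\in A$ with $g+\mathit{cost}(a)<B$, suppose we are given a pair $\langle s_a,g_a\rangle$ and a certified simulation $R_a$ such that*
$$\varphi(s_a,g_a),\qquad g_a\le g+\mathit{cost}(a),\qquad R_a(s\oplus a,s_a).$$
*Then a reduction into $\varphi$ with domain $\{\langle s,g\rangle\}$ can be constructed in polynomial time.*

*Proof.* For the remaining $a\in A$, put $\langle s_a,g_a\rangle=\langle s\oplus a,0\rangle$ and $R_a=R_{\mathrm{id}}$. We use one shadow for each $a\in A$, with debt $\mathit{cost}(a)$ and constant start $\langle s_a,g_a\rangle$.

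Let $N$ consist of $\gamma$ from (S1) and all $p_b$ from (S2). Then $N\cap s=\emptyset$, and no action outside $T$ adds a fact of $N$. Define
$$\mathit{before}:=(N\cap t=\emptyset)\wedge\bigwedge_{a\in A}R_a(t\oplus a,y_a),\qquad \mathit{after}_a:=f_a\wedge R_a(t,y_a),$$
$$\psi:=\mathit{before}\vee\bigvee_{a\in A}\mathit{after}_a.$$
Write $\mathit{resp}^a_b$ for the response circuits of $R_a$. The move circuit for $b$ updates shadow $a$ by the first case that applies:

| case | condition | $y_a'$ | $f_a'$ |
|---|---|---|---|
| 1 | $\mathit{after}_a$ | $\mathit{resp}^a_b(t,y_a)$ | $f_a$ |
| 2 | $\mathit{before}$ and $b\notin T$ | $\mathit{resp}^a_b(t\oplus a,y_a)$ | $f_a$ |
| 3 | $\mathit{before}$ and $b=a$ | $y_a$ | $1$ |
| 4 | otherwise | $y_a$ | $f_a$ |

*Start lemma.* The domain fixes all inputs, and by hypothesis the conclusion is true for them. Use Lemma 1(a).

*End lemma.* If $G\subseteq t$, then $\gamma\in t$, so $\mathit{before}$ is false. Hence some $\mathit{after}_a$ holds, and (2) gives $f_a\wedge G\subseteq y_a$.

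*Step lemma.* Assume $\psi$ and $\mathit{pre}(b)\subseteq t$. For $a\in A$ and $b\notin T$, condition (S3) gives
$$\mathit{pre}(b)\subseteq t\oplus a\qquad\text{and}\qquad (t\oplus a)\oplus b=(t\oplus b)\oplus a. \tag{4}$$
Case 1 is legal by (3). Case 2 is legal by (3) at $(t\oplus a,y_a)$ and the first part of (4). In case 3 the shadow waits and its debt equals $\mathit{cost}(b)$. Case 4 changes nothing.

It remains to preserve $\psi$. If some $\mathit{after}_a$ holds, then (3) preserves it. Otherwise $\mathit{before}$ holds, no shadow is in case 1, and there are three possibilities.

- If $b\notin T$, then $b$ adds no fact of $N$. By (3) and (4), $R_a((t\oplus b)\oplus a,y_a')$ holds for every $a\in A$. So $\mathit{before}$ is preserved.
- If $b\in A$, then $\mathit{before}$ includes $R_b(t\oplus b,y_b)$. Case 3 makes $\mathit{after}_b$ true in the successor.
- If $b\in T\setminus A$, then $p_b\in N\cap t$, which contradicts $\mathit{before}$.

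Statement (4) is verified one fact at a time. The rest uses $O(|A|)$ instances of (2) and (3) per action, substitution of equal arguments, and case distinctions over the displayed disjunctions and the table. Lemma 1(b)–(d) turns this into CPR proofs in polynomial time. ∎

### Proof-Logging A\*

We consider the following family of algorithms, which we call *A\* with pruning*. The search starts with the node $\langle I,0\rangle$ and selects open nodes $\langle s,g\rangle$ by least $g+h(s)$, where $h\ge0$. Expanding a non-goal node generates its successors under a strong stubborn set.

Any non-initial node $\langle s,g\rangle$ may be discarded in favor of a *representative* $\langle\hat s,\hat g\rangle$ that is expanded at some point or stays open. This requires $\hat g\le g$ and $R(s,\hat s)$ for a certified simulation $R$. When only the relations $R_\sigma$ are used, a representative may later be discarded in turn: $\sigma(s)\subseteq\hat s$ and $\tau(\hat s)\subseteq\tilde s$ imply $\tau\sigma(s)\subseteq\tilde s$. Reopening is allowed, and nodes with $h=\infty$ count as open.

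A run *establishes* $B$ if all open nodes satisfy $g+h(s)\ge B$ when it stops. This is the case when it selects a goal node with $g=B$, which we count as open.

**Theorem 2.** *Suppose a run of A\* with pruning establishes $B$, and heuristic certificates are given for its open nodes with $g<B$. Then a shadow certificate with bound $B$ can be constructed in time polynomial in $\log B$ and the sizes of the task, the run, and the heuristic and simulation certificates.*

*Proof.* Let $\mathit{Closed}$ and $\mathit{Open}$ contain the expanded and the open nodes with $g<B$. Let $D_{s,g}$ be the gate for $\langle t,c\rangle=\langle s,g\rangle$, and put
$$\varphi:=\bigvee_{\langle s,g\rangle\in \mathit{Closed}}D_{s,g}\ \vee\bigvee_{\langle s,g\rangle\in \mathit{Open}}\eta_s.$$
Every node in $\mathit{Closed}\cup \mathit{Open}$ satisfies $\varphi$. For open nodes this follows from the state lemma and $g\ge B-h(s)$.

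A generated successor of cost below $B$ has a representative in $\mathit{Closed}\cup \mathit{Open}$, possibly itself under $R_{\mathrm{id}}$. Lemma 3 therefore provides a reduction with domain $D_{s,g}$ for each closed node.

After including the proofs from the heuristic certificates, each remaining lemma follows by RUP.

- *Initial state lemma.* The premises fix all inputs to $\langle I,0\rangle\in \mathit{Closed}\cup \mathit{Open}$, and propagation evaluates $\varphi$ to true.
- *Goal lemma.* Assume $G\subseteq t$ and $c<B$. All $D_{s,g}$ become false because closed states are not goal states. All $\eta_s$ become false by their goal lemmas. So $\varphi$ is false.
- *Weak inductivity lemma.* Assume $r_T$, $\neg\varphi(t',c')$ and all $\neg D_{s,g}$. Every $\eta_s(t',c')$ becomes false, and hence so does every $\eta_s(t,c)$ by its inductivity lemma. So $\varphi(t,c)$ is false. ∎

By Lemma 2, symmetries and subset dominance need no certificates from the planner beyond the permutations themselves. The overhead is thus polynomial whenever the heuristic logs its certificates with polynomial overhead, as pattern databases and $h^{\max}$ do (Dold et al. 2025). We do not claim the constant factor that they obtain without pruning.

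## Limits of Inductive Invariants

We now show that the extension is needed. In both constructions one action, $\mathit{exit}$, costs 1 and all others cost 0. The bound is $B=1$. We use only the truth of the three lemmas, so the results hold for any sound proof system in place of CPR.

**Lemma 4.** *Let $\varphi$ be the invariant of a lower-bound certificate with bound 1. If $t$ is reachable from $I$ at cost 0, then $\varphi(t,0)$ is true. If $t$ has a plan of cost 0, then $\varphi(t,0)$ is false.*

*Proof.* By inductivity, $\varphi(\cdot,0)$ is preserved by actions of cost 0. It holds in $I$ and fails in every goal state. ∎

Fix $n\ge3$. The literals $x_j$ and $\neg x_j$ have *level* $j$, for $1\le j\le n$. From now on $C$ ranges over clauses with three literals on distinct variables, and $\Phi$ over sets of such clauses. The *flip* $\sigma_j$ exchanges $x_j$ and $\neg x_j$ in all literals and clauses that index facts or actions.

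We say that $\varphi$ *decides* a property of $\Phi$ if there are states $t_\Phi$ such that $\varphi(t_\Phi,0)$ holds exactly when $\Phi$ has the property. Here each bit of $t_\Phi$ must be a constant or a bit of the form "$C\in\Phi$".

### Symmetries with a Merge-and-Shrink Heuristic

Our first task picks an assignment, writes down clauses that it satisfies, and erases the assignment. It then tries to refute the clauses. By symmetry, a planner needs to consider only the all-true assignment. An invariant must cope with all assignments after they have been erased.

**Theorem 3.** *There are tasks $\Sigma_n$ of optimal cost 1, constructible in time polynomial in $n$, such that:*

1. *A\* with symmetry reduction and a suitable merge-and-shrink heuristic has a run with $n$ expansions, which yields a shadow certificate with bound 1 of polynomial size;*
2. *the invariant of every lower-bound certificate with bound 1 decides whether $\Phi$ is satisfiable.*

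*Proof.* Let $I=\{\mathit{stage}_0\}$ and $G=\{\mathit{won}_{x_1},\mathit{won}_{\neg x_1}\}$. The facts are those in the following table, in which $\ell$ is a literal of level $j$.

| action | pre | add | del |
|---|---|---|---|
| $\mathit{pick}(\ell)$ | $\mathit{stage}_{j-1}$ | $\mathit{stage}_j,\ \mathit{val}_\ell$ | $\mathit{stage}_{j-1}$ |
| $\mathit{write}(C,\ell)$, $\ell\in C$ | $\mathit{stage}_n,\ \mathit{val}_\ell$ | $\mathit{in}_C$ | |
| $\mathit{hide}$ | $\mathit{stage}_n$ | $\mathit{run}$ | $\mathit{stage}_n$, all $\mathit{val}$ facts |
| $\mathit{choose}(\ell)$ | $\mathit{run}$ | $\mathit{cur}_\ell$ | $\mathit{cur}_{\neg\ell}$, all $\mathit{won}$ facts of level $>j$ |
| $\mathit{join}(\ell)$, $j<n$ | $\mathit{cur}_\ell,\ \mathit{won}_{x_{j+1}},\ \mathit{won}_{\neg x_{j+1}}$ | $\mathit{won}_\ell$ | |
| $\mathit{leaf}(\ell,C)$, $j=n$ | $\mathit{cur}_\ell,\ \mathit{in}_C$, and $\mathit{cur}_{\neg k}$ for $k\in C$ | $\mathit{won}_\ell$ | |
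| $\mathit{exit}$ | $\mathit{stage}_0$ | $G$ | |

Every flip is a structural symmetry.

*Part 1.* Let $\eta$ be the conjunction of the following disjunctions:

- (i) $\neg \mathit{stage}_j$ for $j<n$, $\neg \mathit{val}_{\neg x_j}$ for all $j$, and $\neg \mathit{in}_C$ for all $C$ without a positive literal;
- (ii) $\neg \mathit{cur}_{x_j}\vee\neg \mathit{cur}_{\neg x_j}$ for all $j$;
- (iii) $\neg \mathit{won}_{x_j}\vee\bigvee_{i<j}\mathit{cur}_{\neg x_i}$ for all $j$.

By (iii) for $j=1$, no goal state satisfies $\eta$. Moreover, every action preserves $\eta$:

- By (i), $\mathit{pick}$ and $\mathit{exit}$ are inapplicable, and $\mathit{write}$ adds only clauses with a positive literal. The action $\mathit{hide}$ falsifies no literal of $\eta$.
- A $\mathit{choose}$ action of level $j$ makes (ii) true at level $j$ and (iii) true at all levels $>j$. It touches no other conjunct.
- The action $\mathit{join}(x_j)$ needs $\mathit{won}_{x_{j+1}}$, so by (iii) some $\mathit{cur}_{\neg x_i}$ with $i\le j$ holds. By (ii), $i<j$.
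- For $\mathit{leaf}(x_n,C)$, the clause $C$ contains some $x_i$ by (i), so $\mathit{cur}_{\neg x_i}$ holds. By (ii), $i<n$.
- The other $\mathit{join}$ and $\mathit{leaf}$ actions add facts that do not occur in $\eta$.

For a fixed action and conjunct, each of these arguments is a unit propagation. So $\eta$ has goal and inductivity proofs of polynomial size. Let $h$ be $\infty$ on $\eta$ and 0 elsewhere. Then $\eta$ is a heuristic certificate for each state with $h=\infty$, the state lemma following by evaluation.

The function $h$ is the heuristic of the abstraction that maps a state to the truth value of $\eta$. Reading the facts level by level, this value can be computed with three bits of memory: whether a conjunct has failed, whether some $\mathit{cur}_{\neg x_i}$ has been true, and the last $\mathit{cur}_{x_j}$ read. Merging in this order and shrinking to these bits makes $h$ a merge-and-shrink heuristic (Helmert et al. 2014), with at most eight abstract states after each shrink step.

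Let $S_d=\{\mathit{stage}_d,\mathit{val}_{x_1},\dots,\mathit{val}_{x_d}\}$. For $d<n$, the successors of $S_d$ at cost 0 are $S_{d+1}$ and $\sigma_{d+1}(S_{d+1})$. The search keeps the former. Since $h(S_n)=\infty$, it expands only $S_0,\dots,S_{n-1}$ and then selects the goal node generated by $\mathit{exit}$. Theorem 2 gives the certificate, and Theorem 1 shows that the optimal cost is 1.

*Part 2.* Let $t_\Phi=\{\mathit{run}\}\cup\{\mathit{in}_C\mid C\in\Phi\}$. If $\Phi$ is satisfiable, we reach $t_\Phi$ at cost 0 by picking a model, writing $\Phi$ and hiding the model.

Let $\Phi$ be unsatisfiable. Consider a superset of $t_\Phi$ that has a $\mathit{cur}$ fact at each level $<j$. We claim that both $\mathit{won}$ facts of level $j$ can be achieved at cost 0 without deleting $\mathit{cur}$ facts of level $<j$ or $\mathit{won}$ facts of level $\le j$.

We use downward induction on $j$. For each of the two literals $\ell$ of level $j$ in turn, first apply $\mathit{choose}(\ell)$. If $j<n$, continue with the claim for $j+1$ and $\mathit{join}(\ell)$. If $j=n$, the $\mathit{cur}$ facts contain a full assignment. It falsifies some $C\in\Phi$, and we apply $\mathit{leaf}(\ell,C)$.

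For $j=1$ this is a plan of cost 0 for $t_\Phi$. Lemma 4 completes the proof. ∎

### All Three Techniques without a Heuristic

In our second task, two players independently traverse winning strategies for opposite sides of a game. The goal requires that both succeed for the same $\Phi$. Stubborn sets let the planner interleave the traversals so that the strategies play against each other. An invariant must also handle the order in which one player finishes before the other starts.

**Theorem 4.** *There are tasks $\Pi_n$ of optimal cost 1, constructible in time polynomial in $n$, such that:*

1. *A\* with $h=0$, symmetries, subset dominance and strong stubborn sets has a polynomial-time run with $O(n^3)$ expansions, which yields a shadow certificate with bound 1 of polynomial size;*
2. *the invariant of every lower-bound certificate with bound 1 decides whether $\exists x_1\forall x_2\exists x_3\cdots\Phi$ is true.*

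We describe the task and then prove the two parts as Lemmas 5 and 6.

**The game.** The options at level $j\le n$ are $O_j=\{x_j,\neg x_j\}$. The options $O_{n+1}$ at level $n+1$ are the sets of three variables. Player $E$ owns the odd levels up to $n$, and player $U$ owns all other levels, including $n+1$. The owners choose one option per level, in order.

A play thus gives an assignment $u$ and a triple $\tau$. Let $C(u,\tau)$ be the unique clause on $\tau$ that $u$ falsifies. Player $E$ wins if $C(u,\tau)\notin\Phi$, and $U$ wins otherwise. So $E$ has a winning strategy if the quantified formula is true, and $U$ has one if it is false.

A set $W\subseteq O_j$ is *sufficient* for player $P$ if either $P$ owns level $j$ and $|W|=1$, or $P$ does not own it and $W=O_j$.

**Player actions.** Each player has a private copy of the facts and actions below, marked by a superscript where needed. Here $\ell$ is a literal of level $j$, the set $W$ is sufficient for the player, and $\mathit{var}(C)\in O_{n+1}$ is the set of variables of $C$.

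| action | pre | add | del |
|---|---|---|---|
| $\mathit{down}(\ell)$ | $\mathit{at}_{j-1}$ | $\mathit{at}_j,\ \mathit{cur}_\ell$ | all other $\mathit{at}$ facts, all other $\mathit{cur}$ facts of level $\ge j$, all $\mathit{won}$ facts of level $>j$ |
| $\mathit{up}(\ell,W)$, $W\subseteq O_{j+1}$ | $\mathit{at}_j,\ \mathit{cur}_\ell$, and $\mathit{won}_o$ for $o\in W$ | $\mathit{at}_{j-1},\ \mathit{won}_\ell$ | $\mathit{at}_j$ |
| $\mathit{leaf}(C)$ | $\mathit{at}_n$, and $\mathit{cur}_{\neg k}$ for $k\in C$ | $\mathit{won}_{\mathit{var}(C)}$ | $\mathit{free}_C$ |
| $\mathit{drop}(C)$ | $\mathit{at}_0$ | | $\mathit{free}_C$ |
| $\mathit{finish}(W)$, $W\subseteq O_1$ | $\mathit{at}_0$, and $\mathit{won}_o$ for $o\in W$ | $\mathit{fin}$ | all $\mathit{at}$, $\mathit{cur}$ and $\mathit{won}$ facts |

For each player $P$ and clause $C$ there is also a *check action*, belonging to neither player. It has preconditions $\mathit{fin}^E,\mathit{fin}^U,\mathit{free}^P_C$ and adds $\mathit{ok}_C$. The goal consists of all $\mathit{ok}_C$.

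**Distinguished states.** Let $u\in O_1\times\dots\times O_d$ with $0\le d\le n$, and let $o\in O_{d+1}$. We define two sets of facts of player $P$. Both contain all $\mathit{free}$ facts and $\mathit{cur}_\ell$ for each $\ell$ in $u$. In addition:

- $\mathit{Enter}^P(u)$ contains $\mathit{at}_d$ and all $\mathit{won}$ facts of level $\le d$.
- $\mathit{Avoid}^P(u,o)$ contains $\mathit{at}_d,\dots,\mathit{at}_n$, all $\mathit{cur}_\ell$ of level $>d$ with $\ell\ne o$, and all $\mathit{won}$ facts except $\mathit{won}_o$.

Note that $\mathit{Enter}^P(u)\subseteq \mathit{Avoid}^P(u,o)$. For $d=n$ we also put $\mathit{Enter}^U(uo)=\mathit{Enter}^U(u)\oplus \mathit{leaf}^U(C(u,o))$.

Let $P$ own level $d+1$ and let $Q$ be the other player. With new facts $\mathit{stage}_0,\dots,\mathit{stage}_n$, define
$$\begin{aligned}
S(u)&=\{\mathit{stage}_d\}\cup\{\mathit{cur}^E_\ell,\mathit{cur}^U_\ell\mid \ell\text{ in }u\},\\
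J(u)&=\mathit{Enter}^P(u)\cup \mathit{Enter}^Q(u),\\
K(u,o)&=\mathit{Enter}^P(uo)\cup \mathit{Avoid}^Q(u,o).
\end{aligned}$$
Let $Z(C)$ contain all facts except the $\mathit{stage}$ facts, $\mathit{free}^E_C$, $\mathit{free}^U_C$ and $\mathit{ok}_C$. The initial state is $S(\varepsilon)=\{\mathit{stage}_0\}$, where $\varepsilon$ is the empty sequence.

**Setup actions.** These generate the distinguished states. The *targets* of $S(u)$ are:

- $J(u)$ and all $K(u,o)$;
- all $S(uo)$, if $d<n$;
- all $Z(C)$, if $d=0$.

For each target $X$ there is an action that requires and deletes $\mathit{stage}_d$ and adds $X\setminus S(u)$. For $X=K(u,o)$ with $d=n$, it also requires $\mathit{cur}^U_{\neg k}$ for $k\in C(u,o)$. Finally, $\mathit{exit}$ requires $\mathit{stage}_0$ and adds the goal.

Apart from the type of its target, such an action depends only on $d$, on one literal, or on one clause. So there are $O(n^3)$ distinct setup actions, and the successors of $S(u)$ at cost 0 are exactly its targets. The construction treats $x_j$ and $\neg x_j$ alike, so every flip is a structural symmetry.

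**Lemma 5.** *Let $\mathcal L$ consist of all $Z(C)$ and, for each prefix $u$ of $(x_1,\dots,x_n)$, the states $S(u)$, $J(u)$ and all $K(u,o)$. Each state in $\mathcal L$ has a strong stubborn set under which every successor of cost 0 is, after at most one flip, a subset of a state in $\mathcal L$.*

*Proof.* In $S(u)$ and $Z(C)$ we use all actions. The targets of $S(u)$ lie in $\mathcal L$, except for $S(u\,\neg x_{d+1})$, which $\sigma_{d+1}$ maps into $\mathcal L$. No action applicable in $Z(C)$ adds a fact outside $Z(C)$.

Call $P$ the *mover* in $J(u)$ and $Q$ the mover in $K(u,o)$. Let $T$ contain all actions except those of the non-mover. Condition (S1) holds because player actions add no goal facts. For (S2), every inapplicable action in $T$ has a false precondition that the non-mover cannot add:

- an action of the mover has one among the mover's facts;
- a check action has the mover's $\mathit{fin}$;
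- a setup action or $\mathit{exit}$ has a $\mathit{stage}$ fact.

The applicable actions in $T$ all belong to the mover, and the two players share no facts. This gives (S3).

The $\mathit{drop}$ actions only shrink a state, so we ignore them below.

*Successors of $J(u)$.* Player $P$ has only the position fact $\mathit{at}_d$ and no $\mathit{won}$ fact of level $d+1$. So $\mathit{up}$ and $\mathit{finish}$ are inapplicable. What remains is $\mathit{down}(o)$ if $d<n$, and $\mathit{leaf}(C(u,o))$ if $d=n$, for $o\in O_{d+1}$. The successor is a subset of $K(u,o)$.

*Successors of $K(u,o)$.* We go through the actions of $Q$.

- An applicable $\mathit{down}(\ell)$ has level $>d$. If $\ell\ne o$, it adds only facts of $K(u,o)$. If $\ell=o$, its delete effects leave a subset of $J(uo)$, which lies in $\mathcal L$ up to the flip $\sigma_{d+1}$.
- An $\mathit{up}$ action of level $d$, or $\mathit{finish}$ when $d=0$, requires $\mathit{won}_o$, because $Q$ does not own level $d+1$. It is therefore inapplicable. The $\mathit{up}$ actions of level $<d$, and $\mathit{finish}$ when $d>0$, lack their $\mathit{at}$ fact.
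- An applicable $\mathit{up}(\ell,W)$ of level $>d$ requires $\mathit{cur}_\ell$, so $\ell\ne o$. It adds only facts of $K(u,o)$.
- An applicable $\mathit{leaf}(C)$ adds a fact of $K(u,o)$ unless $\mathit{var}(C)=o$. In that case $d=n$, $Q=E$ and $C=C(u,o)$. Both copies of $\mathit{free}_C$ are then false in the successor, so it is a subset of $Z(C)$. ∎

**Lemma 6.** *Let $t_\Phi=\{\mathit{fin}^E\}\cup\{\mathit{free}^E_C\mid C\in\Phi\}\cup \mathit{Enter}^U(\varepsilon)$. If $E$ has a winning strategy, then $t_\Phi$ is reachable at cost 0. If $U$ has one, then $t_\Phi$ has a plan of cost 0.*

*Proof.* Call $C$ *good for $E$* if $C\notin\Phi$, and *good for $U$* otherwise. Suppose that a player can force a win from a position $u$ of length $d\le n$, and that the player's facts $\mathit{at}_d$ and $\mathit{cur}_\ell$, for $\ell$ in $u$, hold. We claim that the player has an action sequence that

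- ends with $\mathit{at}_d$ and with $\mathit{won}_o$ for all $o$ in some sufficient $W\subseteq O_{d+1}$,
- deletes no $\mathit{cur}$ or $\mathit{won}$ fact of level $\le d$, and
- deletes $\mathit{free}_C$ only for clauses that are good for the player.

Choose a sufficient $W$ such that the player wins from $uo$ for all $o\in W$, and use downward induction on $d$. If $d=n$, apply $\mathit{leaf}(C(u,o))$ for each $o\in W$. These clauses are good. If $d<n$, then for each $\ell\in W$ apply $\mathit{down}(\ell)$, the sequence for $u\ell$, and the matching $\mathit{up}$ action. None of these deletes a $\mathit{won}$ fact of level $\le d+1$ or a $\mathit{cur}$ fact of level $\le d$. This proves the claim.

If $E$ wins, go from $I$ to $J(\varepsilon)$ and apply $E$'s sequence for $\varepsilon$. Then let $E$ drop all $C\notin\Phi$ and finish. The result is $t_\Phi$.

If $U$ wins, apply $U$'s sequence in $t_\Phi$ and let $U$ finish. Both $\mathit{fin}$ facts now hold. So do $\mathit{free}^E_C$ for all $C\in\Phi$ and $\mathit{free}^U_C$ for all $C\notin\Phi$. The check actions achieve the goal. ∎

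*Proof of Theorem 4.* The set $\mathcal L$ has $O(n^3)$ states, none of them a goal state. Each is the initial state or is generated with $g=0$ from some $S(u)\in\mathcal L$. So A\* can expand these states first, using the stubborn sets of Lemma 5. It can then discard every other node with $g=0$ by trying the identity and the $n$ flips against $\mathcal L$. Next it selects the goal node generated by $\mathit{exit}$. Theorems 2 and 1 give the certificate and the optimal cost. Part 2 follows from Lemmas 4 and 6. ∎

### Consequences for Certificate Size

**Corollary 1.** *The tasks $\Sigma_n$ and $\Pi_n$ have shadow certificates with bound 1 that are computable in polynomial time. For their lower-bound certificates with bound 1, the following hold.*

1. *If those of $\Pi_n$ can have polynomial size, then PSPACE ⊆ P/poly. If they can be computed in polynomial time, then P = PSPACE.*
2. *If those of $\Sigma_n$ can have polynomial size, then NP ⊆ P/poly. If they can have size $2^{o(n)}$, then 3-SAT on $n$ variables has circuits of size $2^{o(n)}$, contrary to the non-uniform exponential time hypothesis.*

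*Proof.* The shadow certificates are those of Theorems 3 and 4. A PB circuit can be evaluated in polynomial time, so it can also be converted into a Boolean circuit with polynomial growth. Truth of quantified 3-CNF formulas is PSPACE-complete (Stockmeyer and Meyer 1973). Dummy variables make the prefix alternate, and two extra variables suffice to pad short clauses. Now apply part 2 of each theorem. ∎

The assumption PSPACE ⊄ P/poly is the weakest possible for a superpolynomial bound on the size of invariants. Reachability of a state-cost pair is decidable in PSPACE. So if PSPACE ⊆ P/poly, the reachable pairs of cost below $B$ form an invariant of polynomial size for every task without a plan cheaper than $B$.

Theorem 4 also shows that a simpler repair is unlikely to work. One could let the invariant use history variables (Abadi and Lamport 1991), which are auxiliary bits updated along each transition. Quantifying these bits existentially gives a predicate to which the proof of Lemma 4 applies. Such invariants of polynomial size for $\Pi_n$ would therefore imply PSPACE ⊆ NP/poly.

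## Conclusion

Shadow certificates extend the soundness theorem for lower-bound certificates to invariants that are inductive only up to a certified shortening of plans. They keep the proof rules and the heuristic certificates of the original framework, and they cover symmetries, subset dominance and syntactic strong stubborn sets with polynomial overhead. Unless PSPACE ⊆ P/poly, they are superpolynomially more succinct than lower-bound certificates.

Our lower bounds use an abstraction, stubborn sets and tie-breaking chosen for the tasks at hand. They rule out a logging method for all valid choices, but they do not predict certificate sizes on benchmarks. We leave open whether stubborn sets alone already defeat inductive invariants. We have not implemented the format, and reducing its polynomial overhead is the natural next step.

## Appendix: Proof of Lemma 1

(a) The negation of the implication propagates $X=x$ and $\neg F(X)$. Once the inputs of a gate are assigned, one of the constraints (1) propagates its value. Propagation therefore evaluates $F$ to true, and one RUP step suffices.

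(b) Let $e$ be the gate for $X=Y$. For corresponding gates $r$ and $\tilde r$ of the two copies, we derive $\bar e+\bar r+\tilde r\ge1$ and its converse, in topological order. For inputs and constant gates this is RUP.

For a gate of the form (1), we already have $\bar e+\bar\ell_i+\tilde\ell_i\ge1$ for each $i$. Multiply these by $a_i$ and add them to the first constraint of (1) for $r$ and the second constraint for $\tilde r$. The literals $\ell_i$ and $\tilde\ell_i$ cancel, leaving
$$M\bar e+A\bar r+(M-A+1)\tilde r\ge1.$$
Saturation gives the clause. The converse is symmetric.

(c) Since arguments pass through fresh copy gates, $F(Y)$ contains a renamed copy of $F(X)$. Rename the proof accordingly. Additional constraints do not invalidate any step.

(d) Reification provides the extension rule, and every resolution step is a RUP step. The clauses defining a connective follow from its gate by RUP. So CPR contains extended resolution, which simulates Frege derivations in polynomial time (Cook and Reckhow 1979): introduce a variable for each subformula and replace each inference by a constant number of resolution steps. Part (b) identifies repeated copies of a circuit. ∎

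## References

Abadi, M.; and Lamport, L. 1991. The Existence of Refinement Mappings. *Theoretical Computer Science* 82(2).

Bogaerts, B.; Gocht, S.; McCreesh, C.; and Nordström, J. 2023. Certified Dominance and Symmetry Breaking for Combinatorial Optimisation. *JAIR* 77.

Cook, S. A.; and Reckhow, R. A. 1979. The Relative Efficiency of Propositional Proof Systems. *Journal of Symbolic Logic* 44(1).

Dold, S.; Helmert, M.; Nordström, J.; Röger, G.; and Schindler, T. 2025. Pseudo-Boolean Proof Logging for Optimal Classical Planning. *ICAPS*.

Domshlak, C.; Katz, M.; and Shleyfman, A. 2012. Enhanced Symmetry Breaking in Cost-Optimal Planning as Forward Search. *ICAPS*.

Eriksson, S.; Röger, G.; and Helmert, M. 2017. Unsolvability Certificates for Classical Planning. *ICAPS*.

Eriksson, S.; Röger, G.; and Helmert, M. 2018. A Proof System for Unsolvable Planning Tasks. *ICAPS*.

Frenkel, E.; McMillan, K. L.; Padon, O.; and Shoham, S. 2026. Simplifying Safety Proofs with Forward-Backward Reasoning and Prophecy. *PLDI*. arXiv:2604.15266.

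Helmert, M.; Haslum, P.; Hoffmann, J.; and Nissim, R. 2014. Merge-and-Shrink Abstraction: A Method for Generating Lower Bounds in Factored State Spaces. *JACM* 61(3).

Kołodziejczyk, L. A.; and Thapen, N. 2024. The Strength of the Dominance Rule. arXiv:2406.13657.

Krajíček, J.; and Pudlák, P. 1998. Some Consequences of Cryptographical Conjectures for $S^1_2$ and EF. *Information and Computation* 140(1).

Lynch, N.; and Vaandrager, F. 1995. Forward and Backward Simulations I: Untimed Systems. *Information and Computation* 121(2).

McConnell, R. M.; Mehlhorn, K.; Näher, S.; and Schweitzer, P. 2011. Certifying Algorithms. *Computer Science Review* 5(2).

Mugdan, E.; Christen, R.; and Eriksson, S. 2023. Optimality Certificates for Classical Planning. *ICAPS*.

Shleyfman, A.; Katz, M.; Helmert, M.; Sievers, S.; and Wehrle, M. 2015. Heuristics and Symmetries in Classical Planning. *AAAI*.

Stockmeyer, L. J.; and Meyer, A. R. 1973. Word Problems Requiring Exponential Time. *STOC*.

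Torralba, Á.; and Hoffmann, J. 2015. Simulation-Based Admissible Dominance Pruning. *IJCAI*.

Traytel, D. 2026. Formalization of Lower-Bound Certificates for Optimal Classical Planning. *Archive of Formal Proofs*.

Valmari, A. 1989. Stubborn Sets for Reduced State Space Generation. *Applications and Theory of Petri Nets*.

Wehrle, M.; and Helmert, M. 2014. Efficient Stubborn Sets: Generalized Algorithms and Selection Strategies. *ICAPS*.
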